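# A short proof of strong convergence for an extragradient-like approximation method

Claude

*Autonomous unpublished manuscript*

## Abstract

Ceng, Ansari, Wong and Yao gave a criterion for an extragradient-like iteration to converge strongly to a point that solves a monotone Lipschitz variational inequality and is fixed by an asymptotically strict pseudocontractive mapping in the intermediate sense. One of their hypotheses is printed as $\sum\nu_n=\infty$ but is used as $\sum\nu_n<\infty$. We give a short, self-contained proof of their theorem with the latter hypothesis: the iteration is a summable perturbation of a relaxed Banach iteration. An example in the plane shows that the printed version is false, so a correction is unavoidable. We also show that, with the other hypotheses unchanged, the criterion holds for nonsummable $\nu_n$ if the error terms $c_n$ of the mapping satisfy $\sum\nu_nc_n<\infty$ or $\nu_nc_n=o(\alpha_n)$, where $\alpha_n$ is the viscosity weight.

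**MSC:** 47H09; 47J20.

**Keywords:** extragradient-like approximation method, variational inequality, asymptotically strict pseudocontractive mapping in the intermediate sense, contraction, summable perturbation, strong convergence

## 1. Introduction

Consider a nonempty closed convex set $C$ in a real Hilbert space $H$ and an operator $A:C\to H$. The associated variational inequality asks for a point $z\in C$ with

$$\langle Az,y-z\rangle\ge0,\quad\forall y\in C.\tag{1.1}$$

We write $\Omega$ for its solution set and $F(S)$ for the fixed point set of a mapping $S:C\to C$. Our subject is the approximation of a point of $F(S)\cap\Omega$.

For nonexpansive $S$, Nadezhkina and Takahashi [1] obtained weak convergence to such a point by adapting the extragradient method of Korpelevich [2]. Ceng and Yao [3] combined this approach with the viscosity method of Moudafi [4] and Xu [5], which uses an auxiliary contraction $f$, and obtained strong convergence under suitable conditions. Sahu, Xu and Yao [6] studied the larger class of asymptotically strict pseudocontractive mappings in the intermediate sense.

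For this class, Ceng, Ansari, Wong and Yao [7, Theorem 3.1] gave a necessary and sufficient condition for the strong convergence of scheme (3.1) below. Their argument, the only one we know for this theorem, runs to several pages. It uses an inductive bound on the iterates, Suzuki's lemma, weak compactness, a demiclosedness principle and Rockafellar's maximal monotonicity theorem.

The statement in [7] needs one correction. Its condition (A4), on the weights $\nu_n$ of the powers $S^n$, is printed as $\sum\nu_n=\infty$. The intended condition is evidently $\sum\nu_n<\infty$: Step 2 of that proof uses $\nu_n\to0$, Step 5 uses the summability of $\lambda_n+\nu_n$, and Corollaries 3.1 and 3.4 there take $\nu_n=0$.

In this paper we keep all the other hypotheses of [7] and settle both readings.

(i) With $\sum\nu_n<\infty$, we prove the whole theorem using none of the tools just listed (Theorem 3.1). The idea is that the iterates converge to the fixed point of $f$. Once this is known, it only remains to pass to the limit in the hypotheses.

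(ii) With $\sum\nu_n=\infty$, the statement is false (Example 3.1).

(iii) The statement holds whether or not $\sum\nu_n$ converges, provided that $\sum\nu_nc_n<\infty$ or $\nu_nc_n=o(\alpha_n)$, with $c_n$ as in (2.1) (Theorem 3.2). The first of these conditions is also invoked in Step 1 of [7]. This extension is not needed for (i).

Treating summable terms as errors is a standard device; see [8, 9]. A short proof for a different extragradient scheme was given in [10]. The facts about $S$ that we need are due to Sahu, Xu and Yao [6], and we derive them afresh from one inequality. The proof of (iii) follows the usual viscosity pattern of [5, 7]. What we add is the reduction in (i), the counterexample and the extension.

## 2. Preliminaries

Throughout, $A:C\to H$ is monotone and $L$-Lipschitz continuous, and $f:C\to C$ is a contraction with constant $\alpha\in(0,1)$. The metric projection $P_D$ onto a nonempty closed convex set $D$ is nonexpansive and satisfies $\langle x-P_Dx,z-P_Dx\rangle\le0$ for $z\in D$.

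**Definition 2.1** ([6]). Let $\kappa\in[0,1)$ and $0\le\gamma_n\to0$. Given $S:C\to C$, put $B_n=I-S^n$ and let $c_n\in[0,\infty]$ be the least value for which

$$\|S^nx-S^ny\|^2\le(1+\gamma_n)\|x-y\|^2+\kappa\|B_nx-B_ny\|^2+c_n,\quad\forall x,y\in C.\tag{2.1}$$

If $c_n\to0$, then $S$ is called *asymptotically $\kappa$-strict pseudocontractive in the intermediate sense* with sequence $\{\gamma_n\}$.

From now on $S$ is a uniformly continuous mapping of this kind, and $K:=F(S)\cap\Omega$ is nonempty. Conditions and estimates involving $c_n$ refer to large $n$, for which $c_n$ is finite. Substituting $S^n=I-B_n$ in (2.1) gives

$$(1-\kappa)\|B_nx-B_ny\|^2\le2\langle B_nx-B_ny,x-y\rangle+\gamma_n\|x-y\|^2+c_n.\tag{2.2}$$

We also recall Minty's description of the solution set:

$$\Omega=\{z\in C:\langle Ay,y-z\rangle\ge0,\ \forall y\in C\}.\tag{2.3}$$

The inclusion $\subset$ follows from monotonicity. For the other, replace $y$ by $z+\tau(y-z)$, divide by $\tau$ and let $\tau\downarrow0$.

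**Lemma 2.1** (cf. [6]).

(a) *If $u_n,v_n\in C$ and $u_n-v_n\to0$, then $B_nu_n-B_nv_n\to0$.*

(b) *If $z\in C$ and $B_nz\to0$, then $Sz=z$.*

(c) *$K$ is closed and convex, and exactly one point $q$ satisfies $q=P_Kf(q)$.*

*Proof.* (a) Applying $2\langle b,d\rangle\le\frac{1-\kappa}2\|b\|^2+\frac2{1-\kappa}\|d\|^2$ in (2.2) gives

$$\tfrac{1-\kappa}2\|B_nu_n-B_nv_n\|^2\le\left(\tfrac2{1-\kappa}+\gamma_n\right)\|u_n-v_n\|^2+c_n\to0.$$

(b) Since $S^nz\to z$, continuity gives $Sz=\lim S^{n+1}z=z$.

(c) By (2.3), $\Omega$ is closed and convex, and by continuity $F(S)$ is closed. Let $z=\tau z_1+(1-\tau)z_2$ with $z_1,z_2\in F(S)$ and $\tau\in[0,1]$. Average (2.2) for the pairs $(z,z_1)$ and $(z,z_2)$ with weights $\tau$ and $1-\tau$. The inner products cancel, leaving $(1-\kappa)\|B_nz\|^2\le\gamma_n\|z_1-z_2\|^2+c_n\to0$. So $z\in F(S)$ by (b). Finally, apply Banach's principle to the contraction $P_Kf:C\to C$. □

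**Lemma 2.2** ([8]). *Suppose that $s_n\ge0$ and, for large $n$,*

$$s_{n+1}\le(1-a_n)s_n+a_n\sigma_n+\varepsilon_n,\qquad a_n\in[0,1],\quad\varepsilon_n\ge0.$$

*If $\sum a_n=\infty$, $\limsup\sigma_n\le0$ and $\sum\varepsilon_n<\infty$, then $s_n\to0$.*

*Proof.* Given $\eta>0$, take $m$ so large that $\sigma_n\le\eta$ for $n\ge m$ and $\sum_{k\ge m}\varepsilon_k\le\eta$. By induction, $s_{n+1}\le s_m\prod_{k=m}^n(1-a_k)+\eta+\sum_{k=m}^n\varepsilon_k$. The product tends to $0$, so $\limsup s_n\le2\eta$. □

## 3. The extragradient-like scheme and its strong convergence

Starting from any $x_1\in C$, the scheme of [7] is

$$\begin{cases}y_n=(1-\mu_n)x_n+\mu_nP_C(x_n-\lambda_nAx_n),\\ t_n=P_C(x_n-\lambda_nAy_n),\\ x_{n+1}=(1-\alpha_n-\beta_n-\nu_n)x_n+\alpha_nf(y_n)+\beta_nt_n+\nu_nS^nt_n.\end{cases}\tag{3.1}$$

As in [7], we assume throughout this section that $\lambda_n\in(0,1)$, $\sum\lambda_n<\infty$, $\sum\gamma_n<\infty$, and that $\alpha_n,\beta_n,\mu_n,\nu_n\in[0,1]$ satisfy

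(A1) $\alpha_n+\beta_n+\nu_n\le1$;

(A2) $\alpha_n\to0$ and $\sum\alpha_n=\infty$;

(A3) $\kappa<\liminf\beta_n\le\limsup\beta_n<1$.

All iterates lie in $C$ by (A1). The following is [7, Theorem 3.1], with (A4) in the form in which it is used there.

**Theorem 3.1.** *Under the standing assumptions, let $\sum\nu_n<\infty$. Then $\{x_n\}$ and $\{y_n\}$ converge strongly to $q=P_Kf(q)$ if and only if*

$$\{Ax_n\}\text{ is bounded},\qquad\|x_n-S^nx_n\|\to0,\qquad\liminf_{n\to\infty}\langle Ax_n,y-x_n\rangle\ge0\quad\forall y\in C.\tag{3.2}$$

*In that case $f(q)=q$.*

*Proof.* "Necessity". If $x_n\to q$, then $Ax_n\to Aq$ and $\langle Ax_n,y-x_n\rangle\to\langle Aq,y-q\rangle\ge0$. Since $B_nq=0$, Lemma 2.1(a) gives $B_nx_n\to0$.

"Sufficiency". Assume (3.2), and let $p$ be the fixed point of $f$.

STEP 1: $x_n,y_n\to p$. Since $P_C$ is nonexpansive and fixes $x_n$,

$$\|y_n-x_n\|\le\lambda_n\|Ax_n\|,\qquad\|t_n-x_n\|\le\lambda_n\|Ay_n\|\le\lambda_n(1+L)\|Ax_n\|.\tag{3.3}$$

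Both distances are therefore $O(\lambda_n)$, and $B_nt_n\to0$ by (3.2) and Lemma 2.1(a). The last line of (3.1) reads

$$x_{n+1}=(1-\alpha_n)x_n+\alpha_nf(x_n)-\nu_nB_nt_n+\xi_n,\tag{3.4}$$

where $\xi_n=\alpha_n(f(y_n)-f(x_n))+(\beta_n+\nu_n)(t_n-x_n)=O(\lambda_n)$. Hence

$$\|x_{n+1}-p\|\le\bigl(1-(1-\alpha)\alpha_n\bigr)\|x_n-p\|+O(\nu_n+\lambda_n).$$

Lemma 2.2 gives $x_n\to p$, and then $y_n\to p$ by (3.3).

STEP 2: $p=q$. For $y\in C$ we have $\langle Ap,y-p\rangle=\lim\langle Ax_n,y-x_n\rangle\ge0$, so $p\in\Omega$. From $B_nx_n\to0$ and Lemma 2.1(a) we get $B_np\to0$, so $Sp=p$ by Lemma 2.1(b). Thus $p\in K$ and $P_Kf(p)=P_Kp=p$. By uniqueness, $p=q$. □

**Remark 3.1.** This proof uses neither (A3), nor $\alpha_n\to0$, nor $\sum\gamma_n<\infty$, and it needs $S$ only to be continuous. It also exposes a limitation of the method: when $\sum\nu_n<\infty$, condition (3.2) can hold only if the fixed point of $f$ already lies in $F(S)\cap\Omega$.

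We now show that the theorem fails with (A4) as printed.

**Example 3.1.** Let $C$ be the closed unit disc in $H=\mathbb C\cong\mathbb R^2$. Define $g:[-\pi,\pi]\to[0,\pi]$ by $g(\theta)=-\theta$ for $\theta\le0$ and $g(\theta)=\min\{4\theta,\pi\}$ for $\theta\ge0$. Put

$$S(re^{i\theta})=r\exp\bigl(-i(3/4)^rg(\theta)\bigr),\qquad0\le r\le1,\quad|\theta|\le\pi.$$

Since $g(-\pi)=g(\pi)$ and $|Sz|=|z|$, the mapping $S:C\to C$ is well defined and continuous, hence uniformly continuous. Since $g(-s)=s$ for $s\in[0,\pi]$, induction gives

$$S^n(re^{i\theta})=r\exp\bigl(-i(3/4)^{nr}g(\theta)\bigr).\tag{3.5}$$

For $z\in C$ with $|z|=r$, it follows that

$$\bigl|S^nz-|z|\bigr|\le\pi r(3/4)^{nr}\le\frac{\pi}{en\log(4/3)}\le\frac5n.$$

Thus $|S^nz-S^nw|\le|z-w|+10/n$ on $C$, so (2.1) holds with $\kappa=0$, $\gamma_n=0$ and $c_n=O(1/n)$. Moreover $F(S)=[0,1]$, because $S^nz\to|z|$ and $g(0)=0$.

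Let $u=e^{i\pi/4}$. By (3.5), $S^n(u/n)=e^{-3\pi i/4}/n=-u/n$. Choose

$$A=0,\quad f\equiv u,\quad x_1=u,\quad\lambda_n=2^{-n},\quad\mu_n=1,\quad\alpha_n=\frac1{n+1},\quad\beta_n=\frac14,\quad\nu_n=\frac{1-\alpha_n}2.$$

All the standing assumptions hold, $K=[0,1]$, and $\sum\nu_n=\infty$. Here $y_n=t_n=x_n$, and (3.1) becomes

$$x_{n+1}=\nu_n(x_n+S^nx_n)+\frac u{n+1}.$$

By induction $x_n=u/n$. Hence $|x_n-S^nx_n|=2/n$, and (3.2) is satisfied. But $x_n\to0$, whereas $q=P_Ku=1/\sqrt2$.

In this example $\nu_nc_n=O(\alpha_n)$. The next theorem shows that replacing $O$ by $o$ restores the conclusion.

**Theorem 3.2.** *Under the standing assumptions, suppose that $\sum\nu_nc_n<\infty$ or $\nu_nc_n=o(\alpha_n)$. Then $\{x_n\}$ and $\{y_n\}$ converge strongly to $q=P_Kf(q)$ if and only if (3.2) holds.*

*Proof.* "Necessity" is proved as before.

"Sufficiency". Assume (3.2). We obtained (3.3), (3.4) and $b_n:=B_nt_n\to0$ without using $\sum\nu_n<\infty$. Put $h_n=f(t_n)-t_n$. Since $\sum\|t_n-x_n\|<\infty$, relation (3.4) yields

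$$t_{n+1}=t_n-\nu_nb_n+\alpha_nh_n+\zeta_n,\qquad\sum\|\zeta_n\|<\infty.\tag{3.6}$$

Write $d_n=\|t_n-q\|$, $w=f(q)-q$ and $a_n=(1-\alpha)\alpha_n$. By (3.3), it suffices to prove that $d_n\to0$.

STEP 1: *$\{t_n\}$ is bounded.* For large $n$ we have $\nu_n\le1-\beta_n\le1-\kappa$, so (2.2) for the pair $(t_n,q)$ gives

$$\|t_n-q-\nu_nb_n\|^2\le(1+\gamma_n)d_n^2+\nu_nc_n.$$

Since $f$ is a contraction,

$$\|h_n\|\le2d_n+\|w\|,\qquad\langle h_n,t_n-q\rangle\le-(1-\alpha)d_n^2+\langle w,t_n-q\rangle.$$

Now expand $d_{n+1}^2$ using (3.6). Besides $\|t_n-q-\nu_nb_n\|^2+2\alpha_n\langle h_n,t_n-q\rangle$, the expansion contains only

$$\alpha_n^2\|h_n\|^2-2\alpha_n\nu_n\langle h_n,b_n\rangle+2\langle\zeta_n,t_n-q-\nu_nb_n+\alpha_nh_n\rangle+\|\zeta_n\|^2.$$

This is at most a constant times $\bigl(\alpha_n(\alpha_n+\|b_n\|)+\|\zeta_n\|\bigr)(1+d_n^2)$. Consequently, for large $n$,

$$d_{n+1}^2\le(1-2a_n)d_n^2+2\alpha_n\langle w,t_n-q\rangle+(a_n\delta_n+\varepsilon_n)(1+d_n^2),\tag{3.7}$$

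where $\delta_n,\varepsilon_n\ge0$, $\delta_n\to0$ and $\sum\varepsilon_n<\infty$. Here $\gamma_n$ has been absorbed in $\varepsilon_n$, and $\nu_nc_n$ in either $\varepsilon_n$ or $a_n\delta_n$.

With $R=\|w\|/(1-\alpha)$, we have $2\alpha_n\langle w,t_n-q\rangle\le a_n(d_n^2/2+2R^2)$. Once $\delta_n\le1/2$, (3.7) therefore gives

$$d_{n+1}^2\le(1-a_n)d_n^2+a_n(2R^2+1)+\varepsilon_n(1+d_n^2).$$

So $M_n=\max\{d_n^2,2R^2+1\}$ satisfies $M_{n+1}\le(1+2\varepsilon_n)M_n$ for large $n$, and is bounded.

STEP 2: *every weak cluster point $z$ of $\{t_n\}$ lies in $K$.* By (3.6) and Step 1, $t_{n+1}-t_n\to0$. As $B_{n+1}t_{n+1}\to0$, Lemma 2.1(a) gives $t_n-S^{n+1}t_n\to0$. Uniform continuity and $b_n\to0$ give $St_n-S^{n+1}t_n\to0$. Thus $t_n-St_n\to0$. Since each power of $S$ is uniformly continuous, $B_mt_n\to0$ for every fixed $m$.

Let $t_{n_j}\rightharpoonup z$, so that $z\in C$. Apply (2.2) with index $m$ to the pair $(z,t_{n_j})$ and let $j\to\infty$. The inner product tends to $0$, and we obtain

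$$(1-\kappa)\|B_mz\|^2\le\gamma_m\sup_n\|z-t_n\|^2+c_m.$$

Hence $B_mz\to0$, and $Sz=z$ by Lemma 2.1(b). Also $x_{n_j}\rightharpoonup z$, so for $y\in C$ monotonicity and (3.2) give

$$\langle Ay,y-z\rangle=\lim_j\langle Ay,y-x_{n_j}\rangle\ge\liminf_j\langle Ax_{n_j},y-x_{n_j}\rangle\ge0.$$

By (2.3), $z\in\Omega$.

STEP 3: $d_n\to0$. Since $q=P_Kf(q)$, we have $\langle w,z-q\rangle\le0$ for all $z\in K$. Steps 1 and 2 and weak compactness then give $\limsup\langle w,t_n-q\rangle\le0$. As $\{d_n\}$ is bounded, Lemma 2.2 applies to (3.7), with $2a_n$ in place of $a_n$. □

The common fixed point results [7, Theorems 3.2 and 3.3] follow, the first with the corrected (A4) and the second under either reading.

**Corollary 3.1.** *Let $T:C\to C$ be Lipschitz continuous and pseudocontractive, meaning that $\langle Tx-Ty,x-y\rangle\le\|x-y\|^2$ on $C$. Take $A=I-T$, let $F(S)\cap F(T)\ne\emptyset$, and keep the other standing assumptions. Suppose that $\sum\nu_n<\infty$ or that $S$ is nonexpansive. Then $\{x_n\}$ and $\{y_n\}$ converge strongly to $q=P_{F(S)\cap F(T)}f(q)$ if and only if (3.2) holds.*

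*Proof.* The operator $A$ is monotone and Lipschitz continuous. Clearly $F(T)\subset\Omega$, and taking $y=Tz$ in (1.1) gives $\Omega\subset F(T)$. Apply Theorem 3.1 in the first case, and Theorem 3.2 with $c_n=0$ in the second. □

## References

1. Nadezhkina, N, Takahashi, W: Weak convergence theorem by an extragradient method for nonexpansive mappings and monotone mappings. J Optim Theory Appl. **128**, 191–201 (2006)
2. Korpelevich, GM: The extragradient method for finding saddle points and other problems. Matecon. **12**, 747–756 (1976)
3. Ceng, LC, Yao, JC: An extragradient-like approximation method for variational inequality problems and fixed point problems. Appl Math Comput. **190**, 205–215 (2007)
4. Moudafi, A: Viscosity approximation methods for fixed-points problems. J Math Anal Appl. **241**, 46–55 (2000)
5. Xu, HK: Viscosity approximation methods for nonexpansive mappings. J Math Anal Appl. **298**, 279–291 (2004)
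6. Sahu, DR, Xu, HK, Yao, JC: Asymptotically strict pseudocontractive mappings in the intermediate sense. Nonlinear Anal. **70**, 3502–3511 (2009)
7. Ceng, LC, Ansari, QH, Wong, NC, Yao, JC: An extragradient-like approximation method for variational inequalities and fixed point problems. Fixed Point Theory Appl. **2011**, 22 (2011)
8. Xu, HK: Iterative algorithms for nonlinear operators. J London Math Soc. **66**, 240–256 (2002)
9. Kanzow, C, Shehu, Y: Generalized Krasnoselskii-Mann-type iterations for nonexpansive mappings in Hilbert spaces. Comput Optim Appl. **67**, 595–620 (2017)
10. Saejung, S, Wongchan, K: A note on Ceng-Wang-Yao's result. Math Methods Oper Res. (2011). doi:10.1007/s00186-010-0339-9
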